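\documentclass[onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,mathtools,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}
\newcommand{\F}{\mathbb{F}}

\title{The Exact Trade-off Between Extension Degree and Column Distance for Diagonal Completions of Convolutional Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial unit-memory convolutional code of redundancy $\delta=n-k<k$ can be built by completing a Cauchy matrix $G_0$ over $\F_q$, $q=O(n)$, with a diagonal matrix $G_1$ over $\F_{q^d}$. Dang et al.\ showed that $d\approx\delta^2/4$ is enough for a maximum distance profile (MDP). We ask how much distance each degree of the extension buys. We prove that every Cauchy matrix has a diagonal completion with first column distance at least $2\delta+2-\lceil(\delta+1)/(d+1)\rceil$, and we give explicit codes that reach this value. For fixed $\delta$ and large $n$, the value is optimal for almost all Cauchy matrices. In particular, extension degree $\delta$ is always sufficient and almost always necessary for the MDP property. Finally, for an arbitrary $G_0$ over a field of size $O(n)$, a diagonal MDP completion needs a field of size $\Omega(n^{\lceil\delta/2\rceil})$.
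\end{abstract}

\section{Introduction}

Convolutional codes protect a stream of data by letting each encoded block depend on earlier message blocks. The simplest ones have a $k\times n$ generator matrix $G(z)=G_0+G_1z$. Their ability to correct errors with a delay of one block is measured by the \textbf{first column distance} $d_1^c$, which is at most $2(n-k)+1$ \cite{GRS}. We consider the high-rate case $k>n-k=\delta$. Here the codes of degree $\delta$ with $d_1^c=2\delta+1$ are the \textbf{maximum distance profile (MDP)} codes.

For fixed $\delta$, such codes were constructed over fields of size $O(n^\delta)$ in \cite{Luo,Chen}. Recently, Shi, Qiu and Fang \cite{SQF} reduced the field size to $O(n^{\lceil\delta/2\rceil})$ and proved the lower bound $\Omega(n^{2-2/\delta})$. Their results are stated for the dual parameters, which is equivalent by \cite{GRS}. None of these works restricts the shape of $G_1$.

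Dang, Lieb, Makkonen, Soto and Sprintson \cite{DLMSS} proposed a design aimed at fast encoding. They fix a superregular matrix $G_0$ over a small field $\F_q$, in practice a Cauchy matrix. They complete it by a matrix $G_1$ over $\F_{q^d}$ whose only nonzero entries are $\alpha,\alpha^2,\dots,\alpha^\delta$ on the diagonal. No MDP code has a sparser $G_1$. They proved that $d=\lceil(\delta^2-1)/4\rceil+1$ gives an MDP code, conjectured that less is enough, and observed experimentally that $d=\delta$ usually works. The follow-up paper \cite{DLSS} reaches $d=\delta$ for $\delta\in\{2,3\}$, with a triangular block in place of the diagonal one.

In this design, both the symbol length and the encoding cost grow in proportion to $d$. It is therefore natural to treat $d$ as a budget, and to ask for the largest first column distance of a diagonal completion over $\F_{q^d}$. To our knowledge, this question has not been considered. Our main result is that the answer is
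\begin{equation}\label{eq:D}
D(\delta,d)\coloneqq 2\delta+2-\left\lceil\frac{\delta+1}{d+1}\right\rceil .
\end{equation}
This value is reached for all parameters and every Cauchy matrix. For fixed $\delta$, $q=O(n)$ and large $n$, it is optimal for all but an exponentially small fraction of Cauchy matrices. At $d=1$ it equals $\lfloor 3(\delta+1)/2\rfloor$, which is also the designed value for the classical partial unit-memory codes built from Reed--Solomon codes (see \cite{WSB}). It equals $2\delta+1$ exactly when $d\ge\delta$. Thus the extension degree suggested by the experiments in \cite{DLMSS} is both sufficient and necessary.

We also bound what a special choice of $G_0$ can gain. If $q\le Cn$ and $\delta$ is large in terms of $C$, then every long Cauchy matrix needs $d\ge\delta-\log_2C$ for a diagonal MDP completion. For every $\delta$, an arbitrary long matrix $G_0$ needs $d\ge\delta/2$. Our codes do not improve on the field size of \cite{SQF}, and these bounds show that diagonal completions over a base field of linear size cannot improve on its order. With a Cauchy matrix they need roughly its square. In contrast, the exponent in the lower bound of \cite{SQF}, which holds for all $G_1$, stays below $2$.

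Section~\ref{sec:pre} fixes the notation and gives a criterion for the first column distance. Section~\ref{sec:ex} shows that \eqref{eq:D} can always be reached, and Section~\ref{sec:con} treats completions by powers of one element. Section~\ref{sec:opt} proves the converse, and Section~\ref{sec:arb} deals with arbitrary $G_0$. Section~\ref{sec:comp} records the consequences for encoding.

\section{Preliminaries}\label{sec:pre}

Let $[n]=\{1,\dots,n\}$, and let $\wt$ be the Hamming weight. We always assume $k>n-k=\delta\ge1$, and we write $K=\F_{q^d}$. If $G_0$ has rank $k$, the code over $K$ generated by $G_0+G_1z$ has first column distance
\begin{equation}\label{eq:d1}
d_1^c=\min\{\wt(uG_0)+\wt(uG_1+u'G_0)\mid u,u'\in K^k,\ u\neq0\}.
\end{equation}
For every $u$, some $u'$ makes the second weight at most $\delta$. Hence $d_1^c\le2\delta+1$, and equality forces $G_0$ to generate an MDS code.

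\begin{definition}
Let $G_0\in\F_q^{k\times n}$ have rank $k$, and let $x\in K^\delta$. Let $G_1\in K^{k\times n}$ have entry $x_s$ in position $(s,s)$ for $s\in[\delta]$, and zeros elsewhere. The code generated by $G_0+G_1z$ is a \textbf{diagonal completion} of $G_0$ over $K$. Its first column distance is denoted by $d_1^c(x)$.
\end{definition}

\begin{remark}\label{rem:sparse}
A diagonal completion has degree at most $\delta$. If $d_1^c(x)=2\delta+1$, the generalized Singleton bound \cite{RS} forces the degree to equal $\delta$, so the code is an $(n,k,\delta)$ MDP code. We then speak of an \textbf{MDP completion}. Conversely, $d_1^c=2\delta+1$ implies $\rk G_1\ge\delta$ for any $G_1$ \cite[Remark~2]{DLMSS}. So an MDP code whose $G_1$ has only $\delta$ nonzero entries is a diagonal completion, up to permutations of rows and columns.
\end{remark}

The \textbf{generalized Reed--Solomon (GRS) code} of dimension $k$ with distinct points $a_j\in\F_q$ and multipliers $\lambda_j\in\F_q^*$ consists of the vectors $(\lambda_jF(a_j))_j$ with $\deg F<k$. Its dual is the GRS code of complementary dimension with the same points and multipliers $\lambda_j^{-1}\prod_{i\ne j}(a_j-a_i)^{-1}$.

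\begin{definition}
Let $E$ consist of the first $\delta$ columns of the $k\times k$ identity matrix. We say that $G_0\in\F_q^{k\times n}$ is of \textbf{Cauchy type} if $(G_0~E)$ generates a GRS code of dimension $k$. We denote its points by $a_1,\dots,a_n,b_1,\dots,b_\delta$.
\end{definition}

Such matrices exist if and only if $q\ge n+\delta$. A \textbf{Cauchy matrix} $(1/(a_j-b_i))_{i\in[k],j\in[n]}$, which requires $q\ge n+k$, is of Cauchy type. Indeed, row $i$ of $(G_0~E)$ comes from $F_i=\prod_{l\ne i}(Y-b_l)$, with multiplier $1/\prod_l(a_j-b_l)$ at $a_j$ and $1/F_s(b_s)$ at $b_s$.

For $I\subseteq[n]$, put $p_I(Y)=\prod_{i\in I}(Y-a_i)$. The next lemma shows that the supports of the two blocks in \eqref{eq:d1} matter only through one vector in $\F_q^\delta$.

\begin{lemma}\label{lem:crit}
Let $G_0$ be of Cauchy type. There are $c_1,\dots,c_\delta\in\F_q^*$ such that, with
\[
w_s(I,J)\coloneqq c_s\,\frac{p_I(a_s)}{p_J(b_s)}\in\F_q\qquad(s\in[\delta],\ I,J\subseteq[n]),
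\]
the following holds. Let $g\in[\delta]$ and $\kappa=\delta+1-g$. Then $d_1^c(x)\le\delta+g$ if and only if there are $r\in[g]$, sets $I,J$ with $|I|=g-r$ and $|J|=\delta+r$, and a nonzero $P\in K[Y]$ of degree less than $r$, such that
\begin{equation}\label{eq:crit}
\sum_{s=1}^{\delta}w_s(I,J)\,x_s\,P(b_s)\,a_s^i=0\qquad\text{for }0\le i<\kappa+r-1.
\end{equation}
\end{lemma}

\begin{proof}
Since $G_0$ is MDS, $d_1^c(x)\le\delta+g$ holds if and only if, for some such $r,I,J$, there are $u\ne0$ and $u'$ with $uG_0$ supported in $J$ and $uG_1+u'G_0$ supported in $I$.

Messages $u$ correspond bijectively to polynomials $F\in K[Y]$ of degree less than $k$, with $(uG_0)_j=\lambda_jF(a_j)$ and $u_s=\lambda_s'F(b_s)$ for $s\in[\delta]$. Here $\lambda_j,\lambda'_s\in\F_q^*$ are the multipliers. The vector $uG_0$ is supported in $J$ if and only if $F=P\,p_{[n]}/p_J$ with $\deg P<r$. In that case
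\[
u_s=\lambda'_s\,p_{[n]}(b_s)\,P(b_s)/p_J(b_s).
\]
A suitable $u'$ exists if and only if $uG_1$ is orthogonal to all words of the dual code of $G_0$ that vanish on $I$. If $\gamma_j\in\F_q^*$ are the dual multipliers, these words are spanned by $(\gamma_jp_I(a_j)a_j^i)_j$ for $0\le i<\delta-|I|=\kappa+r-1$. This gives \eqref{eq:crit} with $c_s=\gamma_s\lambda_s'p_{[n]}(b_s)$.
\end{proof}

Note that $w_s(I,J)=0$ if and only if $s\in I$.

\section{Existence of good diagonal completions}\label{sec:ex}

In this section and the next one, $G_0$ is of Cauchy type and
\begin{equation}\label{eq:gk}
\kappa=\left\lceil\frac{\delta+1}{d+1}\right\rceil,\qquad g=\delta+1-\kappa .
\end{equation}
Then $g\in[\delta]$, $g\le d\kappa$ and $D(\delta,d)=\delta+g+1$. We use vectors $x$ with support $[g]$. Rather than counting minors, we count the vectors $w$ of Lemma~\ref{lem:crit}. A similar passage from erasure patterns to data over the base field is used for locally repairable codes in \cite{MK}.

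\begin{lemma}\label{lem:interp}
Let $x$ have support $[g]$, and suppose that $d_1^c(x)<D(\delta,d)$. Then there are a nonempty $B\subseteq[g]$, a vector $w\in(\F_q^*)^B$ and polynomials $P,R\in K[Y]$ with
\begin{equation}\label{eq:interp}
\deg P+\deg R\le|B|-\kappa-1,\qquad R(a_s)=w_sx_sP(b_s)\neq0\quad\text{for all }s\in B.
\end{equation}
\end{lemma}

\begin{proof}
Take $r,I,J,P$ from Lemma~\ref{lem:crit}, and let $B=\{s\in[g]\setminus I\mid P(b_s)\ne0\}$. This set is nonempty, because $|[g]\setminus I|\ge r>\deg P$. The vector $(w_s(I,J)x_sP(b_s))_{s\in B}$ has no zero entry. By \eqref{eq:crit}, it is orthogonal to $(a_s^i)_{s\in B}$ for $i<\kappa+r-1$. Hence $|B|\ge\kappa+r$, and the vector equals $(R(a_s)/p_{B\setminus\{s\}}(a_s))_{s\in B}$ for some $R$ of degree at most $|B|-\kappa-r$. Put $w_s=w_s(I,J)\,p_{B\setminus\{s\}}(a_s)$.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $G_0\in\F_q^{k\times n}$ be any matrix of Cauchy type, and let $d\ge1$. Choose $x_1,\dots,x_g$ independently and uniformly from $\F_{q^d}^*$, and put $x_s=0$ for $s>g$. Then
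\[
\Pr[\,d_1^c(x)<D(\delta,d)\,]\le\frac{g}{q-\kappa}\le\frac13 .
\]
In particular, $G_0$ has a diagonal MDP completion over $\F_{q^\delta}$.
\end{theorem}

\begin{proof}
Let $Q=q^d$. Fix a set $B$ of size $m$ and the degree $i$ of $P$ in \eqref{eq:interp}. There are at most $m$ choices of $i$. After rescaling $w$, $P$ and $R$, we may assume that $w_s=P(b_s)=1$ for the least $s\in B$. This leaves $(q-1)^{m-1}$ choices of $w$. The polynomials $P$ and $R$ are determined by $i+1$ and $m-\kappa-i$ of their values in \eqref{eq:interp}, and these values are nonzero. So there are at most $(Q-1)^i(Q-1)^{m-\kappa-i}$ pairs $(P,R)$.

Each triple $(w,P,R)$ determines $(x_s)_{s\in B}$, which is uniform on a set of size $(Q-1)^m$. By Lemma~\ref{lem:interp}, the probability in question is therefore at most
\[
\sum_{m=1}^g\binom gm\,\frac{m\,(q-1)^{m-1}}{(Q-1)^{\kappa}}=\frac{g\,q^{g-1}}{(Q-1)^\kappa}\le\frac{g}{q-\kappa}.
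\]
The last step uses $(Q-1)^\kappa\ge Q^\kappa(1-\kappa/Q)\ge q^g(1-\kappa/q)$. Finally, $q\ge n+\delta\ge3\delta+1$ gives $q-\kappa\ge2\delta+g\ge3g$.
\end{proof}

\section{Construction}\label{sec:con}

We now take $x_s=\alpha^s$, as in \cite{DLMSS}. If a few of the points may be chosen, this gives an explicit completion for every $d$. The proof compares an interpolation identity with its Frobenius conjugate. This device also appears in \cite{SQF}, and it is related to the skew polynomials used in \cite{Chen}.

Let $d\in[\delta]$, and let $q\ge n+\delta$ satisfy $q\equiv1\pmod{d\kappa}$. Choose $\zeta\in\F_q^*$ of order $d\kappa$. Since $d\kappa\le\delta+d<q-1$, there is $\theta\in\F_q^*\setminus\langle\zeta\rangle$. The norm of $\zeta^\kappa$ from $K$ to $\F_q$ is $1$, so there is $\alpha\in K^*$ with $\alpha^{q-1}=\zeta^\kappa$. Set
\begin{equation}\label{eq:points}
a_s=\zeta^s,\qquad b_s=\theta\zeta^s\qquad(s\in[g]).
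\end{equation}
These $2g$ elements are distinct because $g\le d\kappa$. The remaining points are arbitrary, and for $q\ge n+k$ we may take $G_0$ to be a Cauchy matrix.

\begin{theorem}\label{thm:explicit}
Let $G_0$ be of Cauchy type with points satisfying \eqref{eq:points}, and let $x=(\alpha,\alpha^2,\dots,\alpha^g,0,\dots,0)$. Then $d_1^c(x)\ge D(\delta,d)$.
\end{theorem}

\begin{proof}
Otherwise, take $B,w,P,R$ from Lemma~\ref{lem:interp}, and put $U(Y)=P(\theta Y)$. Let $\sigma$ raise the coefficients of a polynomial to the $q$-th power. We have $x_s^q=a_s^\kappa x_s$, while $a_s$ and $w_s$ lie in $\F_q$. Hence, for $s\in B$,
\[
R(a_s)=w_sx_sU(a_s)\qquad\text{and}\qquad R^\sigma(a_s)=a_s^\kappa w_sx_sU^\sigma(a_s).
\]
So $Y^\kappa RU^\sigma-R^\sigma U$ has at least $|B|$ roots. Since $\kappa\ge1$, this polynomial is nonzero of degree $\kappa+\deg R+\deg P\le|B|-1$, a contradiction.
\end{proof}

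For the MDP property, no special choice of points is needed, and almost every $\alpha$ works. As in \cite[Theorem~5]{DLMSS}, we use the lowest term of a determinant in $\alpha$. Lemma~\ref{lem:crit} reduces the number of determinants far enough for a union bound.

\begin{theorem}\label{thm:alpha}
Let $G_0$ be any matrix of Cauchy type. The proportion of $\alpha\in\F_{q^\delta}^*$ for which $x=(\alpha,\dots,\alpha^\delta)$ does not give an MDP completion is at most $(\delta^3-\delta)/(6(q-1))$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:crit} with $g=\delta$ and $\kappa=1$. If the completion is not MDP, there are $r\in[\delta]$ and $w\in\F_q^\delta$ with $\wt(w)\ge r$ such that the matrix $(\sum_sw_s\alpha^sa_s^ib_s^j)_{0\le i,j<r}$ is singular. By the Cauchy--Binet formula, its determinant is
\[
\sum_{T\subseteq[\delta],\,|T|=r}\ \prod_{s\in T}w_s\alpha^s\prod_{s,t\in T,\,s<t}(a_t-a_s)(b_t-b_s).
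\]
This is a nonzero polynomial in $\alpha$, because the $r$ least elements of the support of $w$ give its unique lowest term. Its exponents differ by at most $r(\delta-r)$, so it has at most $r(\delta-r)$ nonzero roots. Up to scalars, there are $(q^\delta-1)/(q-1)$ nonzero vectors $w$. The claim follows from $\sum_{r=1}^\delta r(\delta-r)=(\delta^3-\delta)/6$.
\end{proof}

In particular, the proportions reported in \cite[Table~I]{DLMSS} tend to $1$ for each fixed $\delta$ as $n$ grows.

\section{Optimality for matrices of Cauchy type}\label{sec:opt}

The converse rests on the case $r=1$ of Lemma~\ref{lem:crit}. If $g>d\kappa$, linear algebra over $\F_q$ gives a nonzero vector $w$ that solves \eqref{eq:crit}. The difficulty is to realize it as $w(I,J)$, although the points $a_j$ fill only a part of $\F_q$. We do this with character sums, which were applied to products of linear factors and Reed--Solomon codes by Cheng and Wan \cite{CW}.

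In this section, $\delta\ge2$ and $C>1$ are fixed, $q\le Cn$, and $G_0$ is of Cauchy type. Asymptotic notation refers to $n\to\infty$ and is uniform in $q$ and $G_0$. Let $S=\{a_j\mid\delta<j\le n\}$, a set of size $k$.

Let $\mathcal X$ be the group of tuples $\chi=(\chi_1,\dots,\chi_\delta)$ of characters of $\F_q^*$ whose product is trivial. The support of $\chi$ is $\{s\mid\chi_s\ne1\}$. For nonempty $B\subseteq[\delta]$, the tuples supported in $B$ are the characters of
\[
\Gamma_B\coloneqq(\F_q^*)^B/\F_q^*,
\]
the group of vectors without zero entries, taken up to scalars. For $y\in\F_q\setminus\{b_1,\dots,b_\delta\}$, define
\[
\phi_\chi(y)=\prod_{s=1}^\delta\chi_s(b_s-y),\qquad\text{and let}\qquad\mu(\chi)=\frac1k\sum_{y\in S}\phi_\chi(y).
\]
Weil's bound \cite[Theorem~5.41]{LN} gives
\begin{equation}\label{eq:weil}
\Big|\sum_{y\in\F_q\setminus\{b_1,\dots,b_\delta\}}\phi_\chi(y)\Big|\le\delta\sqrt q\qquad\text{for all }\chi\ne1.
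\end{equation}
We call $B$ \textbf{$\eta$-flat} if $|\mu(\chi)|\le\eta$ for every $\chi\ne1$ supported in $B$. The first lemma is a standard inequality of large sieve type.

\begin{lemma}\label{lem:sieve}
For fixed $\tau>0$, the set $\Lambda_\tau=\{\chi\in\mathcal X\mid|\mu(\chi)|\ge\tau\}$ has bounded size, and $\sum_{\chi\in\Lambda_\tau}|\mu(\chi)|^2\le C+o(1)$.
\end{lemma}

\begin{proof}
Denote the sum by $\Sigma$. It is the mean over $S$ of $\Phi=\sum_{\chi\in\Lambda_\tau}\overline{\mu(\chi)}\phi_\chi$. By the Cauchy--Schwarz inequality and \eqref{eq:weil},
\[
k\Sigma^2\le\sum_{y\in\F_q\setminus\{b_1,\dots,b_\delta\}}|\Phi(y)|^2\le q\Sigma+\delta\sqrt q\,\Big(\sum_{\chi\in\Lambda_\tau}|\mu(\chi)|\Big)^2\le(q+\delta\sqrt q\,|\Lambda_\tau|)\Sigma .
\]
Thus $\tau^2|\Lambda_\tau|\le\Sigma\le C+o(1)+o(1)|\Lambda_\tau|$, which gives both claims.
\end{proof}

For sequences $\mathbf y=(y_i)$ and $\mathbf y'=(y'_j)$ of elements of $S$, put
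\[
\Pi_B(\mathbf y;\mathbf y')=\left(\frac{\prod_i(a_s-y_i)}{\prod_j(b_s-y'_j)}\right)_{s\in B}\in\Gamma_B .
\]

\begin{lemma}\label{lem:inj}
Let $|B|=e+1$ and $0\le\ell\le e$. There is a nonzero polynomial $\Delta$ over $\F_q$ in $e$ variables, of degree at most $e(e+1)$, such that $\Pi_B$ is at most $e!$-to-one on the tuples in $S^\ell\times S^{e-\ell}$ at which $\Delta\ne0$.
\end{lemma}

\begin{proof}
Put $f=\prod_i(Y-y_i)$ and $h=\prod_j(Y-y'_j)$. Consider the equations
\[
\tilde f(a_s)h(b_s)=\tilde h(b_s)f(a_s)\qquad(s\in B)
\]
for polynomials $\tilde f,\tilde h$ of degrees at most $\ell$ and $e-\ell$. This linear system has $e+1$ equations and $e+2$ unknowns, and $(f,h)$ is a solution. Another tuple with the same image, with polynomials $f_1,h_1$, gives a solution $(f_1,\lambda h_1)$ with $\lambda\ne0$. If the system has rank $e+1$, then $f_1=f$ and $h_1=h$, since all four polynomials are monic. The two tuples then differ only in their order.

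It remains to find a maximal minor $\Delta$ of the system that is nonzero as a polynomial in $\mathbf y,\mathbf y'$. Take disjoint sets $B_1,B_2\subseteq B$ of sizes $\ell$ and $e-\ell$, and substitute $\mathbf y=(a_s)_{s\in B_1}$ and $\mathbf y'=(b_s)_{s\in B_2}$. The equations for $B_1$ and $B_2$ give $\tilde f=\lambda f$ and $\tilde h=\lambda'h$. The remaining equation gives $\lambda=\lambda'$. So the rank is $e+1$ at this point.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $\eta\in(0,1]$ with
\begin{equation}\label{eq:eta}
(C-1)\eta^{\delta-1}<1.
\end{equation}
The following holds for all large $n$. Let $B$ be $\eta$-flat with $|B|=e+1\ge2$, and let $0\le\ell\le e$ satisfy $2e\le\delta+\ell$. Then every element of $\Gamma_B$ equals $\Pi_B(\mathbf y;\mathbf y')$ for some $\mathbf y\in S^\ell$ and $\mathbf y'\in S^{\delta+1}$ whose $\ell+\delta+1$ entries are distinct.
\end{lemma}

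\begin{proof}
Let $m=\ell+\delta+1$. Assign the elements of $S$ independently and uniformly to classes $S_1,\dots,S_m$. By Hoeffding's inequality \cite{Hoe}, the sum $\sum_{y\in S_i}\phi_\chi(y)$ differs from $k\mu(\chi)/m$ by more than $n^{2/3}$ with probability $\exp(-\Omega(n^{1/3}))$. Since $|\mathcal X|\le q^\delta$, we can fix a partition for which this happens for no $i$ and $\chi$. Then $|S_i|=(1+o(1))k/m$, and the mean of $\phi_\chi$ over $S_i$ is $\mu(\chi)+o(1)$, uniformly in $\chi$. Draw the $m$ entries of $(\mathbf y,\mathbf y')$ independently and uniformly, one from each class. They are then distinct.

Split the entries into three groups. The first consists of $\mathbf y$ and $e-\ell$ entries of $\mathbf y'$. The second consists of $e$ further entries of $\mathbf y'$. The third consists of the remaining $\delta+1+\ell-2e\ge1$ entries of $\mathbf y'$. In each of the first two groups, discard the outcomes at which the corresponding polynomial of Lemma~\ref{lem:inj} vanishes. They have probability $O(1/n)$ by the Schwartz--Zippel lemma. Let $\nu_i(t)$ be the probability that group $i$ is not discarded and has image $t$ under $\Pi_B$. It suffices to prove that the convolution $\nu=\nu_1*\nu_2*\nu_3$ is positive everywhere on $\Gamma_B$.

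Write $\hat\nu(\chi)=\sum_t\nu(t)\chi(t)$, so that $\hat\nu=\hat\nu_1\hat\nu_2\hat\nu_3$ and $\hat\nu(1)=1-o(1)$. Restoring the discarded outcomes changes $\hat\nu(\chi)$ by $O(1/n)$ and makes it a product over the entries. Each entry of $\mathbf y'$ contributes a factor $\overline{\mu(\chi)}+o(1)$, and all factors have modulus at most $1$. Hence, uniformly in $\chi$,
\begin{equation}\label{eq:point}
|\hat\nu(\chi)|\le|\mu(\chi)|^{\delta+1}+o(1),\qquad|\hat\nu_3(\chi)|\le|\mu(\chi)|+o(1).
\end{equation}
For $i=1,2$, Lemma~\ref{lem:inj} gives $\nu_i(t)=O(n^{-e})$. Since $|\Gamma_B|\le(Cn)^e$, Parseval's identity yields
\begin{equation}\label{eq:parseval}
\sum_\chi|\hat\nu_i(\chi)|^2=|\Gamma_B|\sum_t\nu_i(t)^2\le M,
\end{equation}
where $\chi$ runs over the characters of $\Gamma_B$, and $M$ depends only on $\delta$ and $C$.

Fix $\tau\in(0,1)$ with $(C-1)\eta^{\delta-1}+\tau M<1$. The trivial character contributes $1$ to the sum in Lemma~\ref{lem:sieve}. So that lemma, flatness and \eqref{eq:point} show that the nontrivial characters of $\Gamma_B$ in $\Lambda_\tau$ contribute at most $(C-1)\eta^{\delta-1}+o(1)$ to $\sum_{\chi\ne1}|\hat\nu(\chi)|$. By \eqref{eq:point}, \eqref{eq:parseval} and the Cauchy--Schwarz inequality, the characters outside $\Lambda_\tau$ contribute at most $\tau M+o(1)$. Fourier inversion now gives, for every $t$,
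\[
|\Gamma_B|\,\nu(t)\ge1-(C-1)\eta^{\delta-1}-\tau M-o(1)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:converse}
Fix $\eta$ as in Lemma~\ref{lem:cover}, and let $n$ be large. If $Z\subseteq[\delta]$ and $[\delta]\setminus Z$ is $\eta$-flat, then for all $d\ge1$ and $x\in\F_{q^d}^\delta$,
\[
d_1^c(x)\le2\delta+2-\left\lceil\frac{\delta+1-|Z|}{d+1}\right\rceil .
\]
\end{lemma}

\begin{proof}
Define $g$ and $\kappa$ by $d_1^c(x)=\delta+g+1=2\delta+2-\kappa$. The claim is equivalent to $g\le d\kappa+|Z|$. Suppose that $g>d\kappa+|Z|$.

Let $A$ be the support of $x$. Taking $\wt(uG_0)=\delta+1$ and $u'=0$ in \eqref{eq:d1} shows that $|A|\ge g$. So $A\setminus Z$ has more than $d\kappa$ elements. The vectors $x_s(1,a_s,\dots,a_s^{\kappa-1})$ lie in $K^\kappa$, which has dimension $d\kappa$ over $\F_q$. Hence there are a nonempty $B\subseteq A\setminus Z$ with $|B|\le d\kappa+1\le g$, and $w\in(\F_q^*)^B$, such that
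\begin{equation}\label{eq:relation}
\sum_{s\in B}w_sx_sa_s^i=0\qquad\text{for }0\le i<\kappa .
\end{equation}
Any $\kappa$ of these vectors are linearly independent, so $|B|\ge\kappa+1$.

Put $e=|B|-1$ and $\ell=e-(|A|-g)$. We have $\kappa\le e<g$ and $0\le|A|-g\le\kappa-1$. Therefore $1\le\ell\le e$ and $\delta+\ell\ge e+g>2e$. By Lemma~\ref{lem:cover}, there are $I',J\subseteq[n]\setminus[\delta]$ with $|I'|=\ell$ and $|J|=\delta+1$ such that
\[
\left(\frac{p_{I'}(a_s)}{p_J(b_s)}\right)_{s\in B}=\left(\frac{w_s}{c_s\,p_{A\setminus B}(a_s)}\right)_{s\in B}\qquad\text{in }\Gamma_B .
\]
The set $I=I'\cup(A\setminus B)$ has $g-1$ elements. The vector $w(I,J)$ is proportional to $w$ on $B$ and vanishes on $A\setminus B$. Thus \eqref{eq:relation} gives \eqref{eq:crit} with $r=1$ and $P=1$. By Lemma~\ref{lem:crit}, $d_1^c(x)\le\delta+g$, a contradiction.
\end{proof}

Together with Theorem~\ref{thm:exist}, the following theorem is our main result.

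\begin{theorem}\label{thm:converse}
Fix $\delta\ge2$ and $C>1$. Let $n$ be sufficiently large, let $q\le Cn$, and let $G_0\in\F_q^{k\times n}$ be of Cauchy type.
\begin{itemize}
\item[(a)] If $C<2$, then $\max\{d_1^c(x)\mid x\in\F_{q^d}^\delta\}=D(\delta,d)$ for every $d\ge1$.
\item[(b)] For any $C$, the same conclusion holds for all but a fraction $\exp(-\Omega(n))$ of the choices of the points $a_1,\dots,a_n,b_1,\dots,b_\delta$.
\item[(c)] There is $\delta_0(C)$ such that, if $\delta\ge\delta_0(C)$, then for every choice of the points, every $d$ and every $x\in\F_{q^d}^\delta$,
\[
d_1^c(x)\le2\delta+2-\left\lceil\frac{\delta+1-\lfloor\log_2C\rfloor}{d+1}\right\rceil .
\]
\end{itemize}
In particular, the least $d$ that admits a diagonal MDP completion equals $\delta$ in cases (a) and (b), and lies between $\delta-\lfloor\log_2C\rfloor$ and $\delta$ in case (c).
\end{theorem}

\begin{proof}
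By Theorem~\ref{thm:exist} and Lemma~\ref{lem:converse}, we only need to choose $\eta$ and $Z$.

(a) Take $\eta=1$ and $Z=\emptyset$.

(b) Fix any $\eta\in(0,1]$ satisfying \eqref{eq:eta}, and condition on $a_s,b_s$ for $s\in[\delta]$. Then $S$ is a uniform $k$-subset of the other $q-2\delta$ elements. For $\chi\ne1$, the mean of $\phi_\chi$ over those elements is $o(1)$ by \eqref{eq:weil}. Hoeffding's inequality also holds for sampling without replacement \cite{Hoe}, and gives $\Pr[|\mu(\chi)|>\eta]\le\exp(-\Omega(n))$. By a union bound over $\mathcal X$, the set $[\delta]$ is $\eta$-flat with probability $1-\exp(-\Omega(n))$. Take $Z=\emptyset$.

(c) Let $j=\lfloor\log_2C\rfloor+1$, so that $2^j>C$. Choose $\eta<1$, depending only on $C$, such that
\[
\tau\coloneqq1-j^2(1-\eta)>\sqrt{C/2^j}.
\]
Choose $\delta_0$ so that \eqref{eq:eta} holds for $\delta\ge\delta_0$. Start with $Z=\emptyset$. As long as $[\delta]\setminus Z$ is not $\eta$-flat, pick $\chi^{(i)}\ne1$ supported outside $Z$ with $|\mu(\chi^{(i)})|>\eta$, and add one element $s_i$ of its support to $Z$. We show that this stops after fewer than $j$ steps.

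Otherwise, consider the $2^j$ products of subsets of $\{\chi^{(1)},\dots,\chi^{(j)}\}$. They are distinct: if $i$ is the least index at which two subsets differ, then their products differ in coordinate $s_i$. Let $\|\cdot\|$ be the root mean square over $S$. For every $\chi$,
\[
\min_{|\omega|=1}\|\phi_\chi-\omega\|^2=2-2|\mu(\chi)|.
\]
So each $\phi_{\chi^{(i)}}$ is within $\sqrt{2(1-\eta)}$ of a constant of modulus $1$. By the triangle inequality, a product of at most $j$ of these functions is within $j\sqrt{2(1-\eta)}$ of such a constant. Hence all $2^j$ products lie in $\Lambda_\tau$. Lemma~\ref{lem:sieve} gives $2^j\tau^2\le C+o(1)$, contrary to the choice of $\eta$.
\end{proof}

\begin{remark}
Permuting the rows and columns of a Cauchy matrix gives a Cauchy matrix, and there are at most $n^{2\delta}$ ways to place $\delta$ entries. So for Cauchy matrices, (b) and (c) hold simultaneously for all placements in distinct rows and columns. By Remark~\ref{rem:sparse}, this covers every MDP code in which $G_1$ has only $\delta$ nonzero entries.
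\end{remark}

\begin{remark}
Exceptions in (b) do occur. As in \cite{SQF}, one can restrict the points by quadratic characters. Let $\delta=2$ and let $q$ be odd. Choose the points so that $(b_1-a_j)/(b_2-a_j)$ is a square for all $j$, and $(a_1-a_j)/(a_2-a_j)$ is a square for $j\ge3$. By Weil's bound, this is possible with $n=q/4-O(\sqrt q)$. Choose $x\in(\F_q^*)^2$ with $-c_2x_2/(c_1x_1)$ a nonsquare. Then \eqref{eq:crit} has no solution for $g=2$, so the completion is MDP with $d=1$. We do not know whether the term $\lfloor\log_2C\rfloor$ in (c) is best possible.
\end{remark}

\section{Lower bounds for an arbitrary matrix $G_0$}\label{sec:arb}

A linear lower bound on $d$ holds without any algebraic structure in $G_0$. For $d=1$, the next theorem gives $q=\Omega(n^{2-2/\delta})$, and its proof is then a Fourier form of the point--hyperplane incidence argument of \cite{SQF}. For $d>1$ we must solve several bilinear equations at once. The diagonal shape lets us first remove the coordinates that obstruct this.

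\begin{theorem}\label{thm:arb}
Let $\delta\ge2$. If some $G_0\in\F_q^{k\times n}$ has a diagonal MDP completion over $\F_{q^d}$, then
\[
q^{\,d+\delta/2}>\frac{(q-1)(n-2\delta)^{\delta-1}}{(2\delta)^\delta}.
\]
In particular, if $\delta$ and $C$ are fixed, $q\le Cn$ and $n$ is large, then $d\ge\lceil\delta/2\rceil$ and $q^d=\Omega(n^{\lceil\delta/2\rceil})$.
\end{theorem}

\begin{proof}
Let $x$ define the completion, and put $N=n-2\delta\ge1$. The matrix $G_0$ is MDS. Puncturing gives a $[k+2,k,3]$ code, so $k+2\le q+1$ and hence $N\le q-1$.

For $B\subseteq[\delta]$, let $\rk B$ be the dimension of the $\F_q$-span of $\{x_s\mid s\in B\}$. Choose $B$ minimizing $\rk B-|B|d/\delta$. We may take $B\ne\emptyset$, since the value at $[\delta]$ is at most $0$. Let $W\subseteq\F_q^B$ consist of the vectors $(f(x_s))_{s\in B}$, where $f\colon K\to\F_q$ is $\F_q$-linear. For $T\subseteq B$, the vectors of $W$ supported in $T$ form a space of dimension
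\begin{equation}\label{eq:dim}
\rk B-\rk(B\setminus T)\le|T|d/\delta ,
\end{equation}
where the inequality follows from the choice of $B$.

We define two independent random vectors. Let $J$ be a uniform $(\delta+1)$-subset of $[n]$. Let $u$ be uniform among the $q-1$ messages in $\F_q^k$ for which $uG_0$ has support $J$. Let $I$ be the union of $[\delta]\setminus B$ and a uniform $(|B|-1)$-subset of $[n]\setminus[\delta]$, so that $|I|=\delta-1$. Let $h\in\F_q^n$ be uniform among the $q-1$ words of the dual code of $G_0$ with zero set $I$.

The dual words vanishing on $I$ are the multiples of $h$. If $\sum_{s\in B}x_su_sh_s=0$, then $uG_1$ is orthogonal to $h$, so some $uG_1+u'G_0$ is supported in $I$. This would give $d_1^c(x)\le2\delta$. Hence $(u_sh_s)_{s\in B}$ is never orthogonal to $W$. For a nontrivial additive character $\psi$ of $\F_q$, it follows that
\begin{equation}\label{eq:zero}
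\sum_{c\in W}\mathbb E\,\psi\Big(\sum_{s\in B}c_su_sh_s\Big)=0 .
\end{equation}

Let $T\subseteq B$ have size $t\ge1$. We claim that each of the restrictions $u_T$ and $h_T$ takes any given value with probability at most
\[
\pi_t=\frac{(t-1)!}{(q-1)N^{t-1}}.
\]
Draw the elements of $J$ in random order, and condition on all but the last $t-1$. Then $u$ is uniform on $(q-1)\binom{k+t-2}{t-1}\ge1/\pi_t$ messages. If two of them agreed on $T$, their difference $v\neq0$ would satisfy $\wt(vG_0)\le\delta+t$ and $\wt(vG_1)\le\delta-t$. This contradicts the MDP property. Similarly, condition on all but the last $t-1$ random elements of $I$. Then $h$ is uniform on $(q-1)\binom{k-|B|+t}{t-1}\ge1/\pi_t$ dual words, which share $\delta-t$ zeros outside $T$. If two of them agreed on $T$, their difference would be a nonzero dual word with $\delta$ zeros. This is impossible, since the dual code is MDS of dimension $\delta$. The claim follows.

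Let $c\in W$ have support $T$. The matrix $(\psi(\sum_{s\in T}c_sy_sy'_s))_{y,y'\in\F_q^T}$ is $q^{t/2}$ times a unitary matrix. The distributions of $u_T$ and $h_T$ have Euclidean norm at most $\sqrt{\pi_t}$. So the term of $c$ in \eqref{eq:zero} has modulus at most $q^{t/2}\pi_t$. The term of $c=0$ is $1$, and \eqref{eq:dim} gives
\[
1\le\sum_{t=1}^\delta\binom\delta t q^{td/\delta+t/2}\pi_t\le\frac N{q-1}\sum_{t=1}^\delta\xi^t,\qquad\text{where }\xi=\frac{\delta\,q^{d/\delta+1/2}}N .
\]
Since $N\le q-1$, this forces $\xi>1/2$. Then $\sum_t\xi^t=\sum_t2^{-t}(2\xi)^t<(2\xi)^\delta$. Thus $q-1<N(2\xi)^\delta$, which is the stated inequality. For $N<q\le Cn$ and large $n$, it requires $d+\delta/2\ge\delta$.
\end{proof}

Over prime fields of nearly minimal size, the classification of long MDS codes closes the gap between $\delta/2$ and $\delta$. We use the following result, obtained from Voloch's bound for plane arcs \cite{Vol} by projection (see \cite{HS}). For each $m\ge3$ there is a constant $e_m$ such that, for all large primes $q$, every MDS code over $\F_q$ of dimension $m$ and length between $44q/45+e_m$ and $q$ is a GRS code.

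\begin{corollary}
Fix $\delta\ge2$. Let $n$ be large, and let $q$ be a prime with $n+\delta\le q\le1.02\,n$. Some matrix in $\F_q^{k\times n}$ has a diagonal MDP completion over $\F_{q^d}$ if and only if $d\ge\delta$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:exist}. Conversely, if $G_0$ has such a completion, then \eqref{eq:d1} with $u'=0$ gives $\wt(uG_0)+\wt(uE)\ge2\delta+1$ for $u\ne0$. So $(G_0~E)$ generates an MDS code, as in \cite[Lemma~7]{DLMSS}. Its dual has dimension $2\delta$ and length $n+\delta$, and is a GRS code because $1/1.02>44/45$. Hence $G_0$ is of Cauchy type, and Theorem~\ref{thm:converse}(a) applies.
\end{proof}

\section{Computational complexity}\label{sec:comp}

By the analysis in \cite[Theorem~6]{DLMSS}, one encoding step for a diagonal completion of a Cauchy matrix costs $O(d\,n\log^2n)$ multiplications in $\F_q$. For MDP codes, Theorems~\ref{thm:exist}--\ref{thm:alpha} therefore lower this bound from $O(\delta^2n\log^2n)$ to $O(\delta\,n\log^2n)$. They also shorten the symbols by a factor of about $\delta/4$. By Theorem~\ref{thm:converse}, no further reduction of $d$ is possible for a typical long Cauchy matrix.

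Larger savings are available if a little distance can be given up. By \eqref{eq:D}, the distance $2\delta+1-t$, for $0\le t<\delta$, is reached as soon as $d\ge(\delta-t)/(t+1)$. In particular, the last unit of distance accounts for about half of the extension degree. Table~\ref{tab} shows the case $\delta=12$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$d$ & $1$ & $2$ & $3$ & $4,5$ & $6,\dots,11$ & $\ge12$\\ \hline
$D(12,d)$ & $19$ & $21$ & $22$ & $23$ & $24$ & $25$
\end{tabular}
\caption{The optimal first column distance for $\delta=12$. The construction of \cite{DLMSS} guarantees the value $25$ at $d=37$.}
\label{tab}
\end{table}

\end{document}
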